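# Linear storage capacity of Hopfield networks on every graph of large minimum degree

Claude

*Autonomous unpublished manuscript*

A fully connected Hopfield network can hold a number of patterns proportional to the number of synapses per neuron. Rigorous capacity results for other topologies have relied on randomness or on good expansion, which clustered, modular and spatial networks may lack. We show that neither is needed. On every graph with $N$ nodes and minimum degree $d\ge C\ln^2N$ (or $C\ln N$, if the degrees are comparable), the Hebb rule with $cd$ random patterns has, with high probability, a stable state close to each pattern. Under noisy sequential updating there is a metastable retrieval state for each pattern, at small enough load, whenever the one-pattern mean-field equations keep the overlap of every neighbourhood away from zero. If the leading eigenvector of the graph has entries of comparable size, as in any regular graph, these states last for a time exponential in $d$, and the critical temperature at small load is asymptotically the largest adjacency eigenvalue. The results concern the existence and lifetime of retrieval states, not their basins of attraction.

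## 1 Background

How much a network of model neurons can remember was first worked out for the topology least like a brain's, in which every cell is connected to every other. There, $N$ neurons store a number of patterns proportional to $N$ (Hopfield, 1982; Amit et al., 1985). This was proved at zero temperature by Newman (1988), and up to the critical temperature, at small load, by Bovier et al. (1995); see also Talagrand (1998).

Network science has since asked what the wiring contributes. Torres et al. (2004) found that degree heterogeneity raises the critical temperature. De Franciscis et al. (2011) found that assortativity raises it further, as described in the thesis of Johnson (2011), our starting point. That analysis treats one pattern and replaces the adjacency matrix by its ensemble average. Simulations with three and ten patterns suggested that the conclusions survive. Whether they hold for an individual network carrying an extensive number of patterns was left open.

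For a single pattern the model is a ferromagnet, about which much can be said on arbitrary graphs (Hayes, 2006; Mossel and Sly, 2013; Saade et al., 2016). Many patterns bring frustration, and the ferromagnetic tools are lost. The closest rigorous results we know of are the following. Bovier and Gayrard (1992) obtained linear capacity on Erdős–Rényi graphs with degree at least of order $\sqrt{N\ln N}$. Komlós and Paturi (1993) and Löwe and Vermet (2015) treated graphs whose first eigenvalue is well separated from the rest. These last two works also prove error correction, which we do not.

A general graph presents two obstacles. First, there need be no extensive energy barrier around a pattern: on a ring with $d$ neighbours per node, reversing half the ring disturbs only about $d^2$ synapses. Second, worst-case local estimates fail. With $P$ patterns, a fraction $\delta$ of badly chosen neighbours can shift a neuron's field by about $\delta d\sqrt P$, far more than the signal $d$.

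We get round both by confining the system to a set of states defined by the retrieved pattern alone, and showing that it almost never touches the boundary. Restricted ensembles of this kind go back to Penrose and Lebowitz (1971). We also use the cavity method (Talagrand, 1998), and concentration of the free energy with respect to local disorder, as in Ding and Zhuang (2024). The new ingredient is a bound on one neuron's response to the other patterns which remains good enough right up to the critical point.

## 2 Preliminary considerations

### 2.1 Model neurons on networks

Let $a$ be the adjacency matrix of a simple undirected graph on $N$ nodes. Node $i$ has neighbourhood $N_i$ and degree $k_i$. Write $d\geq1$ and $\Delta$ for the minimum and maximum degrees, $\lambda$ for the largest eigenvalue of $a$, and
$$L=1+\ln(\Delta/d).$$

The patterns $\xi_i^\nu=\pm1$, $\nu=1,\dots,P$, are independent fair signs. Neuron $i$ has state $s_i=\pm1$ and field
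$$h_i=\sum_j a_{ij}w_{ij}s_j,\qquad w_{ij}=\sum_\nu\xi_i^\nu\xi_j^\nu .$$
At the times of a rate-one Poisson clock it is set to $\pm1$ with probability $\frac12(1\pm\tanh\beta h_i)$, where $\beta=1/T$. This dynamics is reversible for the Gibbs measure, proportional to $\exp(\beta\sum_{i<j}a_{ij}w_{ij}s_is_j)$. A state is *stable* if $s_ih_i\ge0$ for all $i$. (Johnson updates in parallel, and his temperature is our $T/\langle k\rangle$.)

### 2.2 Mean field

With one pattern, the mean-field equations on the given graph are
$$m_i=\tanh H_i,\qquad H_i=\beta k_i\bar m_i,\qquad \bar m_i=\frac1{k_i}\sum_{j\in N_i}m_j. \tag{1}$$
We compare $\bar m_i$ with the local overlaps $q_i^\nu=k_i^{-1}\sum_{j\in N_i}\xi_j^\nu s_j$. A state *$\delta$-retrieves* pattern $\nu$ if, for every node $i$,
$$|q_i^\nu-\bar m_i|\le\delta\qquad\text{and}\qquad\sum_{\nu'\ne\nu}(q_i^{\nu'})^2\le\delta^2 .$$

### 2.3 What we shall show

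**Theorem 1.** *For all $\mu,\delta\in(0,1)$ there are $C,c>0$ with the following property. Take any graph and any $T>0$ such that (1) has a solution $m\in[0,1]^N$ with $\bar m_i\ge\mu$ for all $i$. Suppose that*
$$d\ge C(P+L\ln N), \tag{2}$$
*and put $\tau=e^{cd/L}$. With probability at least $1-1/\tau$ over the patterns, each $\nu$ has a set of states $\Omega^\nu$ for which the following holds. The dynamics, started from the Gibbs measure conditioned on $\Omega^\nu$, $\delta$-retrieves pattern $\nu$ throughout $[0,\tau]$ with probability at least $1-1/\tau$.*

Only the initial state is conditioned; the dynamics runs freely. As shown in Section 6, the hypothesis on (1) holds on every graph if $T\le d/(1+\varepsilon)$, with $\mu$ depending only on $\varepsilon$.

**Corollary 1.** *For every $\delta\in(0,1)$ there are $C,c>0$ such that, on every graph satisfying (2), with probability at least $1-e^{-cd/L}$ each pattern $\nu$ has a stable state with $q_i^\nu\ge1-\delta$ for all $i$.*

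In the other direction, no macroscopic overlap survives above $T=\lambda$.

**Theorem 2.** *For all $\varepsilon,\delta>0$ there is $C$ such that, on every graph with $\lambda^2\ge CP\Delta$, for $T\ge(1+\varepsilon)\lambda$ and all $t\ge0$,*
$$\mathbb E_\xi\ \max_{s(0)}\ \max_{b\in[-1,1]^N}\ \mathbb E_{\rm dyn}\Big|\frac1N\sum_ib_is_i(t)\Big|\le e^{-(1-\lambda/T)t}+\delta .$$

The two theorems meet when the leading eigenvector is spread out.

**Corollary 2.** *Fix $D\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose some $v\in[1/D,1]^N$ satisfies $\lambda_-v\le av\le\lambda_+v$ entrywise, with $\lambda_+\le2\lambda_-$ and $\lambda_-\ge C(P+\ln N)$. Then the conclusion of Theorem 1 holds for $T\le\lambda_-/(1+\varepsilon)$, with $\tau=e^{c\lambda_-}$ and all $\bar m_i\geq\mu(D,\varepsilon)>0$. That of Theorem 2 holds for $T\ge(1+\varepsilon)\lambda_+$. Here $C$ and $c$ depend only on $D,\varepsilon,\delta$.*

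In particular, all $d$-regular graphs with $d\gg\ln N$ have, as $P/d\to0$, the same critical temperature $T_c\sim d$ and the same retrieval overlap $m=\tanh(md/T)$.

### 2.4 Tools

Below, $K$ is a sufficiently large absolute constant, and $\|\cdot\|$ is the Euclidean or operator norm. Let $z$ be uniform on $\{\pm1\}^p$. We use four standard facts.

* **(T1)** If $F$ is convex and $R$-Lipschitz on $\mathbb R^p$, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{Kt^2R^2}$ for all real $t$ (Talagrand, 1995). So $F(z)$ has Gaussian tails, and its fourth central moment is $O(R^4)$.
* **(T2)** An $n\times p$ matrix of independent signs has norm at most $\sqrt n+K\sqrt p+t$, except with probability $2e^{-t^2/K}$ (Vershynin, 2012, Theorem 5.39).
* **(T3)** A quadratic form $z\cdot Mz$ differs from its mean by more than $t$ with probability at most $2\exp[-K^{-1}\min(t^2/\|M\|_F^2,\,t/\|M\|)]$, where $\|\cdot\|_F$ is the Frobenius norm (Rudelson and Vershynin, 2013).
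* **(T4)** The unit sphere in $\mathbb R^p$ has a net of at most $(3/\varepsilon)^p$ points $e$ such that $\max_e x\cdot e\ge(1-\varepsilon)\|x\|$ for every $x$.

## 3 One neuron against the crosstalk

Near the critical point we cannot afford to lose a constant factor, so (T1) is not enough. We need the following exact bound.

**Lemma 1.** *Let $Q$ be a nonzero positive measure with finite support in the ball $\|y\|\le R$, and let $\Lambda(z)=\ln\int e^{z\cdot y}\,dQ(y)$. If $R\le\sqrt3$, then $\operatorname{Var}\Lambda(z)\le R^2$.*

*Proof.* The Poincaré inequality on the cube gives $\operatorname{Var}\Lambda\le\sum_\nu\mathbb ED_\nu^2$, where $2D_\nu$ is the value of $\Lambda$ at $z_\nu=1$ minus its value at $z_\nu=-1$. Clearly $|D_\nu|\le R$.

Let $p_z$ be the probability measure proportional to $e^{z\cdot y}dQ$. Fix the coordinates other than $\nu$, write $p_\pm$ for $p_z$ at $z_\nu=\pm1$, and set $r=(p_++p_-)/2$. Since $dp_+/dp_-=e^{2(y_\nu-D_\nu)}$,
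$$\int\tanh(y_\nu-D_\nu)\,dr=\tfrac12\int(dp_+-dp_-)=0 .$$
From $x\coth x\le1+x^2/3$ we get $|x-\tanh x|\le|x|^3/(3+x^2)\le x^2/(2\sqrt3)$. With $x=y_\nu-D_\nu$, therefore,
$$y_\nu^2-D_\nu^2-2D_\nu\tanh x=x^2+2D_\nu(x-\tanh x)\ge0 .$$
Integrating gives $D_\nu^2\le\int y_\nu^2\,dr$. Averaging over $z$ and summing over $\nu$ bounds the variance by $\mathbb E\int\|y\|^2dp_z\le R^2$. ∎

Now consider a neuron whose bits in the other patterns form the vector $z$. Its mean activity will have the form
$$f(z)=\frac{A_+-A_-}{A_++A_-},\qquad A_\pm=\int e^{\pm z\cdot y}\,dQ_\pm(y), \tag{3}$$
where the positive measures $Q_+\neq0$ and $Q_-$ have finite support in the ball of radius $R$. They describe the rest of the network, about which we assume nothing else.

**Lemma 2.** *There is an absolute constant $\gamma\in(0,1/3]$ such that, for all $u>0$:*

* *(a) if $Q_+\ge e^{2u}Q_-$ and $R\le\sqrt3$, then $\|\mathbb E[zf]\|\le (R/u)(\tanh u-\gamma\tanh^3u)$;*
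* *(b) if $Q_+\ge e^{2(u-R)}Q_-$, then $\mathbb Ef\ge\tanh u-KR/\max(1,u)$;*
* *(c) under the hypothesis of (b), also $\mathbb Ef\ge1-K(R^4+1)/u^4$;*
* *(d) if $Q_+\le e^{2(u+R)}Q_-$, then $\mathbb Ef\le\tanh u+KR/\max(1,u)$.*

*Proof.* If $Q_-=0$, then $f=1$ and there is nothing to prove. Otherwise define $\Lambda_\pm$ from $Q_\pm$ as in Lemma 1. Then $f=\tanh(g+w)$, where $g$ and $w$ are the even and odd parts of $\frac12[\Lambda_+(z)-\Lambda_-(-z)]$.

Thus $g$ is the even part of $\frac12(\Lambda_+-\Lambda_-)$. The hypotheses give $g\ge u$ in (a), $g\ge u-R$ in (b) and (c), and $g\le u+R$ in (d). Likewise $w$ is the odd part of $\frac12(\Lambda_++\Lambda_-)$. So $\mathbb Ew^4=O(R^4)$ by (T1), and $\mathbb Ew^2\le R^2$ in case (a) by Lemma 1.

Parts (b) and (d) follow from $|\tanh(u+x)-\tanh u|\le4|x|/\max(1,u)$. For (c), the event $|w|+R>u/2$ has probability $O(R^4/u^4)$, and outside it $1-f\le2e^{-u}\le48/u^4$.

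For (a), Bessel's inequality bounds $\|\mathbb E[zf]\|$ by the $L^2$ norm of the odd part of $f$. This part satisfies
$$|f_{\rm odd}|=\frac{|\sinh2w|}{\cosh2g+\cosh2w}\le\kappa(u)|w|,\qquad\kappa(u)=\sup_{x>0}\frac{\sinh2x}{x(\cosh2u+\cosh2x)} .$$
We consider three ranges of $u$.

*Small $u$.* Suppose $\cosh2u\le2$. The inequality $(\sinh x)/x\le(2+\cosh x)/3$ gives $\kappa(u)\le\operatorname{sech}^2u$. The power series of $\operatorname{artanh}$ gives, for all $u\geq0$,
$$u\operatorname{sech}^2u\le\tanh u-\tfrac23\tanh^3u . \tag{4}$$

*Large $u$.* Splitting according to whether $|w|\le u/2$, the norm of $f_{\rm odd}$ is at most $R\operatorname{sech}^2(u/2)+O(R^2/u^2)$. This is below $R/(2u)$ once $u$ exceeds an absolute constant.

*The remaining compact range.* The ratio defining $\kappa$ extends continuously to $x\in[0,\infty]$ and is strictly less than $(\tanh u)/u$. For $x\le u$ this follows by comparing it with $\sinh 2u/[u(\cosh2u+1)]$. For $x>u$ it is at most $(\tanh x)/x$. Compactness now supplies $\gamma$. ∎

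Part (a) says that a neuron passes on crosstalk with a strictly smaller gain than the gain $(\tanh u)/u$ with which it passes on the signal.

## 4 Analysis and results

In this section we prove Theorem 1 and Corollary 1.

### 4.1 A one-sided fence

Consider pattern 1. Put $\sigma_j=\xi_j^1s_j$ and $\zeta_j=(\xi_j^1\xi_j^\nu)_{\nu\ge2}$. The $\zeta_j$ are independent uniform sign vectors, and the Gibbs weight is
$$\exp\Big[\beta\sum_{i<j}a_{ij}(1+\zeta_i\cdot\zeta_j)\sigma_i\sigma_j\Big].$$
The signal and the crosstalk at $i$ are
$$q_i=\frac1{k_i}\sum_{j\in N_i}\sigma_j,\qquad x_i=\frac1{k_i}\sum_{j\in N_i}\sigma_j\zeta_j .$$

Fix $\eta>0$ and then $\rho_*>0$ so that
$$\eta\le\min(\delta,\gamma\mu^2/4),\qquad3(21K\eta)^{1/4}\le\gamma\mu^3/4,\qquad\rho_*\le\delta,\qquad2K\rho_*\le\eta\mu^3/16 . \tag{5}$$
Next we take $\varepsilon$ small enough, and finally $C$ large enough. Constants in $O(\varepsilon)$ depend only on $\mu$ and $\delta$.

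Call $U$ an *upper set at $i$* if $U=\{j\in N_i:H_j\ge X\}$ for some $X\ge0$. There are at most $N^2$ such pairs $(i,U)$. Let $\Omega$ consist of the states satisfying
$$\sum_{j\in U}\sigma_j\ \ge\ \sum_{j\in U}m_j-\eta k_i\bar m_i\qquad\text{for every $i$ and every upper set $U$ at $i$.} \tag{6}$$
This set contains the all-plus state and has three useful properties:

* it does not depend on $\zeta$;
* changing a spin from $-1$ to $+1$ never takes a state out of it;
* within it, the signal field $\beta k_jq_j$ is at least $u_j:=(1-\eta)H_j$.

Let $\pi$ be the Gibbs measure conditioned on $\Omega$. Let $\mathbb P$ be the joint law of $\zeta$ and $\sigma\sim\pi$. An event is *negligible* if its probability is at most $C'N^{C'}e^{-c'd/L}$, with $C',c'>0$ independent of $C$.

Write $Z_U$ for the matrix with rows $\zeta_j$, $j\in U$. By (T1), (T2) and (2), outside a negligible event every upper set at every $i$ satisfies
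$$\|Z_U\|\le\sqrt{|U|}+\varepsilon\sqrt{k_i},\qquad\Big\|\sum_{j\in U}\zeta_j\Big\|\le\varepsilon k_i . \tag{7}$$
In that case, for all $S\subset N_i$ and all $\sigma$,
$$\Big\|\sum_{j\in S}\sigma_j\zeta_j\Big\|\le2\sqrt{|S|k_i}. \tag{8}$$

We shall use three events:

* $\mathcal X_\rho$: (7) holds, and $\|x_i\|\le\rho\bar m_i$ for all $i$;
* $\mathcal S$: every inequality (6) holds with a margin of at least $2\varepsilon^3d$;
* $\mathcal Q_r$: $q_i\le(1+r)\bar m_i$ for all $i$.

By (8), the complement of $\mathcal X_{2/\mu}$ is negligible, and $\mathcal Q_{1/\mu}$ always holds. Our aim is to reach $\mathcal X_{\rho_*}\cap\mathcal S\cap\mathcal Q_\delta$.

### 4.2 From neurons to blocks

**Lemma 3.** *Let $S$ be a fixed set of $n\le\varepsilon^3d$ nodes, and let $B\ge1$ satisfy $\beta k_j\le B$ on $S$. Let $\rho\le2/\mu$, put $R_j=\rho H_j+2\varepsilon B$, and fix a unit vector $e$. For each of (a)–(c) below, the probability that $\mathcal X_\rho$ holds and the inequality fails is at most $7e^{-c_1n}$, where $c_1=c_1(\mu,\varepsilon)>0$. Sums are over $j\in S$.*

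* *(a) $\sum\sigma_j\zeta_j\cdot e\le\sum(R_j/u_j)(\tanh u_j-\gamma\tanh^3u_j)+3\varepsilon n$, provided all $R_j\le\sqrt3$;*
* *(b) $\sum\sigma_j\ge\sum[\tanh u_j-KR_j/\max(1,u_j)]-3\varepsilon n$;*
* *(c) $\sum\sigma_j\ge\sum[1-K(R_j^4+1)/u_j^4]-3\varepsilon n$.*

*For $r\geq0$, the same is true, with $\mathcal X_\rho\cap\mathcal S\cap\mathcal Q_r$ in place of $\mathcal X_\rho$, of*

* *(d) $\sum\sigma_j\le\sum[\tanh((1+r)H_j)+KR_j/\max(1,u_j)]+3\varepsilon n$.*

*Proof.* Fix the $\zeta_l$ with $l\notin S$. For $j\in S$ put
$$y_j=\beta\sum_{l\in N_j\setminus S}\sigma_l\zeta_l .$$
Let $E$ be the set of states with $\|y_j\|\le\rho H_j+\varepsilon B$ for all $j\in S$. By (8), $\mathcal X_\rho$ implies $E$.

In case (d), add two requirements to $E$. Every choice of the spins in $S$ must give a state in $\Omega$, and must give $\beta k_jq_j\le(1+r)H_j+\varepsilon B$ for all $j\in S$. These follow from $\mathcal S\cap\mathcal Q_r$, because $2n\le2\varepsilon^3d$ and $2\beta n\le\varepsilon B$.

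In all cases, $E$ depends neither on the spins in $S$ nor on the vectors $\zeta_j$, $j\in S$. It suffices to bound the mean probability of failure under $\pi(\cdot\mid E)$. We may assume $E\cap\Omega\neq\emptyset$.

*Removing the crosstalk inside $S$.* For fixed $\sigma$, the sum of $\sigma_j\sigma_l\,\zeta_j\cdot\zeta_l$ over edges inside $S$ is a centred quadratic form in $\zeta$. Its operator norm is at most $n$ and its squared Frobenius norm at most $n^2P$. Since $P\le\varepsilon^2d$, (T3) and a union bound over the $2^n$ spin choices show that it is always at most $\varepsilon^2dn/4$ in modulus, except with probability $2e^{-n}$. Outside that event, deleting these terms changes Gibbs probabilities by a factor of at most $e^{\varepsilon^2Bn/2}$.

After the deletion, the conditioned measure is proportional to
$$\pi_0(\sigma)\exp\Big(\sum_{j\in S}\sigma_j\zeta_j\cdot y_j\Big).$$
Here $\pi_0$ is supported on $\Omega\cap E$, contains all the signal couplings, and does not involve the $\zeta_j$ with $j\in S$.

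*Tilting.* Let $Y=\sum\sigma_j\zeta_j\cdot e$ in case (a), $Y=-\sum\sigma_j$ in (b) and (c), and $Y=\sum\sigma_j$ in (d). The desired inequality reads $Y\le\bar Y+3\varepsilon n$, with $\bar Y$ the corresponding deterministic sum. For $0\le t\le\varepsilon B$ set
$$\Phi(t)=\ln\sum_\sigma\pi_0(\sigma)\exp\Big(tY+\sum_{j\in S}\sigma_j\zeta_j\cdot y_j\Big).$$

Fix $j\in S$ and all the vectors except $\zeta_j$. In the tilted measure, the mean of $\sigma_j$ has the form (3), with $z=\zeta_j$ and radius $R_j$. The vector $y$ is $y_j+te$ in case (a), and $y_j$ otherwise.

Changing $\sigma_j$ from $-1$ to $+1$ preserves $\Omega\cap E$ and every $y_l$, and multiplies $\pi_0$ by at least $e^{2u_j}$. So $Q_+\ge e^{2u_j}Q_-$ in case (a), and $Q_+\ge e^{2(u_j-t)}Q_-$ in (b) and (c). In case (d) both values of $\sigma_j$ are always allowed, and $Q_+\le e^{2[(1+r)H_j+2\varepsilon B]}Q_-$.

Lemma 2, summed over $j$, now gives $\mathbb E\Phi'(t)\le\bar Y$. Hence
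$$\mathbb E\Phi(\varepsilon B)-\mathbb E\Phi(0)\le\varepsilon B\bar Y .$$

*Concentration.* As a function of each $\zeta_j$, $\Phi(t)$ is convex with Lipschitz constant at most $R_j\le4B/\mu$. The same holds for its conditional expectations. Apply (T1) to the $n$ martingale increments obtained by revealing the $\zeta_j$ in turn. Except with probability $4e^{-c_1n}$, both $\Phi(0)$ and $\Phi(\varepsilon B)$ are within $\varepsilon^2Bn$ of their means.

By Markov's inequality, the event $Y>\bar Y+3\varepsilon n$ then has mass at most $e^{-\varepsilon^2Bn}$. Restoring the deleted terms raises this to at most $e^{-\varepsilon^2Bn/2}$. Adding the three error terms proves the lemma. ∎

To apply (b)–(d) to a set $U\subset N_i$, group its nodes according to the power of two $B$ with $B/2<\max(1,\beta k_j)\le B$. There are at most $2L$ groups. Cut each into blocks of size $\lfloor\varepsilon^3d/L\rfloor$, leaving at most $2\varepsilon^3d$ nodes over in total. We call this the *dyadic decomposition*. Since $u_j\ge\mu\beta k_j/2$, its blocks satisfy
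$$\frac{R_j}{\max(1,u_j)}\le2\rho+\frac{8\varepsilon}\mu . \tag{9}$$
Failure of the lemma in any block of any upper set is negligible.

### 4.3 The crosstalk dies away

Let $\rho_*\le\rho\le2/\mu$ and $\rho'=(1-\gamma\mu^2/4)\rho$. We claim that $\mathcal X_\rho\setminus\mathcal X_{\rho'}$ is negligible.

Work on $\mathcal X_\rho$, discarding negligible events as they arise. Fix $i$, put $X=3/(2\rho)$, and let $U=\{j\in N_i:H_j\ge X\}$.

*Neighbours with weak fields.* On $N_i\setminus U$ we have $\beta k_j\le B:=3/(2\rho_*\mu)$, and so $R_j\le3/2+2\varepsilon B\le\sqrt3$. Cut this set into blocks of size $\lfloor\varepsilon^3d\rfloor$. Apply Lemma 3(a) to each block and each direction in the net (T4). The net has at most $(3/\varepsilon)^P$ points, which we can afford because $P\le d/C$.

The function $x-\gamma x^3$ increases on $[0,1]$, and $\tanh u_j\le m_j$. Using (8) for the leftover nodes, we obtain
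$$\Big\|\sum_{j\in N_i\setminus U}\sigma_j\zeta_j\Big\|\le\frac\rho{1-\eta}\sum_{j\in N_i\setminus U}(m_j-\gamma m_j^3)+O(\varepsilon)k_i . \tag{10}$$

*Neighbours with strong fields.* These are too well aligned with the pattern to carry much crosstalk. On $U$ we have $1/u_j\le4\rho/3$ and, by (9), $R_j/u_j\le2\rho+O(\varepsilon)$ when $u_j\geq1$. The same bound holds when $u_j<1$, since then $B\le4/\mu$ and $u_j\ge3\mu/8$. Lemma 3(c) and the dyadic decomposition give
$$\sum_U\sigma_j\ge|U|-21K\rho^4k_i .$$
Also, (6) gives $\sum_U\sigma_j\ge|U|\tanh X-\eta k_i$. With $\theta=\min(\eta,21K\rho^4)$, therefore,
$$\sum_U(\sigma_j-\tanh X)^2=|U|\operatorname{sech}^2X+2\tanh X\sum_U(\tanh X-\sigma_j)\le|U|\operatorname{sech}^2X+2\theta k_i .$$
By (7), and since $\operatorname{sech}X\le(\tanh X)/X$,
$$\Big\|\sum_U\sigma_j\zeta_j\Big\|\le|U|\operatorname{sech}X+(3\sqrt\theta+2\varepsilon)k_i\le\frac{2\rho}3\sum_Um_j+(3\sqrt\theta+2\varepsilon)k_i . \tag{11}$$

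*Adding the two.* We have $\frac23m_j\le m_j-\gamma m_j^3$. By (5), $3\sqrt\theta\le3(21K\eta)^{1/4}\rho\le\gamma\mu^3\rho/4$. Jensen's inequality gives
$$\sum_{j\in N_i}m_j^3\ge\mu^2k_i\bar m_i . \tag{12}$$
So (10) and (11) yield
$$\|x_i\|\le\frac{1-\gamma\mu^2}{1-\eta}\,\rho\bar m_i+\frac{\gamma\mu^3\rho}4+O(\varepsilon)\le\Big(1-\frac{\gamma\mu^2}2\Big)\rho\bar m_i+O(\varepsilon)\le\rho'\bar m_i .$$
This proves the claim. Starting at $\rho=2/\mu$ and applying it a bounded number of times, we find that the complement of $\mathcal X_{\rho_*}$ is negligible.

### 4.4 The fence is not needed

By concavity of $\tanh$, and because $\tanh(H_j/2)\ge m_j/2+m_j^3/8$,
$$\tanh u_j\ge(1-2\eta)m_j+2\eta\tanh(H_j/2)\ge m_j-\eta\,(m_j-m_j^3/4).$$
Apply Lemma 3(b), with $\rho=\rho_*$, to the dyadic decomposition of each upper set $U$ at each $i$. Outside a negligible event, (9) gives
$$\sum_U\sigma_j\ge\sum_Um_j-\eta\sum_{N_i}\Big(m_j-\frac{m_j^3}4\Big)-\big(2K\rho_*+O(\varepsilon)\big)k_i .$$
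By (5) and (12), the right-hand side is at least
$$\sum_Um_j-\eta k_i\bar m_i+\frac{\eta\mu^3}8k_i .$$
Hence the complement of $\mathcal S$ is negligible.

It remains to bound the signal from above. Let $\delta\le r\le1/\mu$. Concavity and (4) give
$$\tanh((1+r)H_j)\le m_j+r\big(m_j-\tfrac23m_j^3\big).$$
On $\mathcal Q_r$, outside a negligible event, Lemma 3(d) with (5), (9) and (12) gives
$$q_i\le\big[1+r(1-\tfrac23\mu^2)\big]\bar m_i+2K\rho_*+O(\varepsilon)\le\big[1+r(1-\tfrac13\mu^2)\big]\bar m_i$$
for all $i$. A bounded number of steps takes us from $\mathcal Q_{1/\mu}$ to $\mathcal Q_\delta$.

Call a state *good* if it $\delta$-retrieves pattern 1 and all its single-spin flips lie in $\Omega$. Since (6) gives $q_i\ge\bar m_i-\delta$, the state is good on $\mathcal X_{\rho_*}\cap\mathcal S\cap\mathcal Q_\delta$. For $C$ large, (2) absorbs the powers of $N$, and we have shown that
$$\mathbb E_\zeta\,\pi(\text{not good})\le e^{-c_2d/L}, \tag{13}$$
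with $c_2=c_2(\mu,\delta)>0$.

### 4.5 Lifetimes and stable states

*Proof of Theorem 1.* By (13) and Markov's inequality, $\pi(\text{not good})\le e^{-c_2d/2L}$ except with probability $e^{-c_2d/2L}$ over the patterns. A union bound covers all $P\le N$ patterns, each with its own set $\Omega^\nu$.

Modify the dynamics by rejecting moves that leave $\Omega$. Started from $\pi$, this process is stationary, and its clocks ring at total rate $N$. It therefore visits a state that is not good during $[0,\tau]$ with probability at most $(1+N\tau)\,\pi(\text{not good})$. No move is rejected from a good state, so until then it coincides with the free dynamics. Taking $c=c_2/8$ and $C$ large finishes the proof. ∎

*Proof of Corollary 1.* As $T\to0$, (1) has a solution tending to the all-ones vector (see Section 6). Apply (13) with $\mu=1/2$ and with $\delta/2$ in place of $\delta$. Its constants do not depend on $T$.

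Choose a sequence $T\to0$ along which the finite set $\Omega$ is constant. Then $\pi$ tends to the uniform measure on the states of least energy in $\Omega$. Except with probability $e^{-c_2d/L}$, one of these has $q_i\ge1-\delta$ for all $i$ and has all its single-spin flips in $\Omega$. No flip lowers its energy, so it is stable. Finally, take a union bound over the patterns. ∎

## 5 Too much noise

We now prove Theorem 2. Put $M=a/\lambda$, $D_\nu=\operatorname{diag}(\xi^\nu)$ and $W=\sum_\nu D_\nu MD_\nu$, so that the vector of fields is $h=\lambda Ws$. The hypothesis gives $P\|M\|_F^2\le N/C$ and $N\ge C$.

Fix $\vartheta>0$. We first show that, for $C$ large, with probability at least $1-\vartheta$,
$$y\cdot Wx\le\|x\|\,\|y\|+\vartheta^2N\qquad\text{for all }x,y\in[-1,1]^N. \tag{14}$$
As in Basak and Mukherjee (2017), we split the spectrum. Take $\eta$ much smaller than $\vartheta^2$, and let $\Pi$ project onto the eigenvectors of $M$ whose eigenvalues exceed $\eta$ in modulus. Its rank $r$ satisfies $rP\le N/(C\eta^2)$.

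*Small eigenvalues.* For sign vectors $x,y$, the contribution of $M(1-\Pi)$ to $y\cdot Wx$ is a quadratic form in $\xi$. Its operator norm is at most $\eta$ and its squared Frobenius norm at most $N/C$. Its mean is at most $rP$ in modulus, since $M$ has zero diagonal. By (T3), it exceeds $\vartheta^2N/2$ with probability at most $8^{-N}$. A union bound covers all sign vectors, and bilinearity covers the solid cube.

*Large eigenvalues.* The contribution of $M\Pi$ is at most $G(x)G(y)$, where
$$G(x)=\Big(\sum_\nu\|\Pi D_\nu x\|^2\Big)^{1/2}=\sup_Y\sum_ix_i\,\xi_i\cdot Y_i .$$
Here $\xi_i=(\xi_i^\nu)_\nu$. The supremum is over $N\times P$ matrices with rows $Y_i$, unit Frobenius norm, and columns in the range of $\Pi$. These form the unit sphere of a space of dimension $rP$.

For fixed $Y$, the quantity
$$\Gamma=\sup_{x\in[-1,1]^N}\Big(\sum_ix_i\,\xi_i\cdot Y_i-\|x\|\Big)$$
is convex and 1-Lipschitz in $\xi$. At most $\sqrt N$ rows have $\|Y_i\|^2>N^{-1/2}$, and they contribute at most $N^{1/4}$ to $\mathbb E\Gamma$. Over the other rows, $V=\sum(\xi_i\cdot Y_i)^2$ has mean at most 1 and variance at most $3N^{-1/2}$. Those rows contribute at most $\sqrt N\,\mathbb E(V-1)_+$. Thus $\mathbb E\Gamma\le3N^{1/4}$.

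By (T1) and (T4), for $C$ large, with probability at least $1-\vartheta/2$ we have $\Gamma\le\eta\sqrt N$ throughout an $\eta$-net of the sphere. Then $G(x)\le(\|x\|+\eta\sqrt N)/(1-\eta)$ for all $x$, and (14) follows.

*Dynamics.* Assume (14). For $x\in[-1,1]^N$, let $y=\tanh(\beta\lambda Wx)$, taken entrywise. Then $\|y\|^2\le\beta\lambda\,y\cdot Wx$, so
$$\|y\|\le\beta\lambda\|x\|+\vartheta\sqrt N. \tag{15}$$

Write $s=v+z$, where $\dot v=-v+\tanh(\beta\lambda Ws)$ and $v(0)=s(0)$. The vector $v$ stays in $[-1,1]^N$. The remainder is $z(t)=\int_0^te^{-(t-t')}d\mathcal M(t')$, where the martingales $\mathcal M_i$ have no common jumps and have predictable quadratic variation of rate at most 4. So $\mathbb E_{\rm dyn}[zz^{\sf T}]$ is diagonal, with entries at most 2, and $\mathbb E_{\rm dyn}\|Wz\|\le\sqrt2\|W\|_F$.

By (15) and Gronwall's inequality,
$$\frac{\mathbb E_{\rm dyn}\|v(t)\|}{\sqrt N}\le e^{-(1-\beta\lambda)t}+\frac{\vartheta+\sqrt{2/N}\,\|W\|_F}{1-\beta\lambda}.$$
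Moreover, $\mathbb E_{\rm dyn}|b\cdot z|\le\sqrt{2N}$ for every $b\in[-1,1]^N$, and $\mathbb E_\xi\|W\|_F^2=P\|M\|_F^2\le N/C$. Since $1-\beta\lambda\ge\varepsilon/(1+\varepsilon)$, choosing $\vartheta$ small and then $C$ large proves Theorem 2. ∎

## 6 Assortativity and the critical temperature

*Proof of Corollary 2.* Let $m_\varepsilon$ be the positive root of $m=\tanh((1+\varepsilon)m)$. Suppose $av\ge\lambda_-v$ and $T\le\lambda_-/(1+\varepsilon)$. Concavity gives
$$\tanh\big(\beta m_\varepsilon(av)_i\big)\ge\tanh\big((1+\varepsilon)m_\varepsilon v_i\big)\ge m_\varepsilon v_i .$$
Iterating (1) from $m_\varepsilon v$ therefore increases to a solution with $\bar m_i\ge m_\varepsilon/D$.

The hypotheses also give $\lambda_-/D\le k_i\le D\lambda_+$ and $\lambda_-\le\lambda\le\lambda_+$. Hence $L$ is bounded and $\lambda^2/\Delta\ge\lambda_-/(2D)$, so both theorems apply. ∎

The first part of this argument works on every graph with $v=(1,\dots,1)$ and $\lambda_-=d$, for any $\varepsilon>0$. This gives the solutions of (1) used in Sections 2.3 and 4.5.

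Now let edges be placed independently with probabilities $\hat\epsilon_{ij}$. Suppose this matrix has leading eigenvalue $\lambda_0\gg\ln N$, with a positive eigenvector whose entries have bounded ratios. Chernoff's bound shows that, with high probability, the hypothesis on $v$ in Corollary 2 holds with $\lambda_\pm=(1\pm o(1))\lambda_0$. So the transition occurs at $T_c\sim\lambda_0$ for any $P=o(\lambda_0)$.

For Johnson's correlated ensembles, the cubic equation for the one-pattern critical temperature is the characteristic equation of the linearised mean-field map. Its largest root is $\lambda_0/\langle k\rangle$. Under the conditions just stated, that prediction is therefore correct for individual networks and for many patterns.

The effect of assortativity can also be seen without an ensemble. Let $r$ be Pearson's degree correlation coefficient. The Rayleigh quotient of the degree vector gives the familiar bound
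$$\lambda\ge(1-r)\frac{\langle k^2\rangle}{\langle k\rangle}+r\frac{\langle k^3\rangle}{\langle k^2\rangle}.$$
For graphs covered by Corollary 2 with $\lambda_\pm=\lambda$, any $r>0$ thus puts the small-load critical temperature above the uncorrelated value $\langle k^2\rangle/\langle k\rangle$.

## 7 Discussion

Once the degrees are large enough, no arrangement of the synapses can deprive the Hebb rule of a capacity proportional to the minimum degree. Rings, lattices, weakly joined modules and graphs with very large hubs are all covered by the same argument.

Neither term in (2) can simply be dropped. On the complete graph, a large ratio $P/d$ forces a fixed proportion of errors (Loukianova, 1997). For the logarithm, take $P=4$ and $e^{Kd}$ disjoint cliques of degree $d$. With high probability, some clique has $\xi^2=\xi^3=\xi^4$, agreeing with $\xi^1$ on about three quarters of its nodes. If the local overlaps with $\xi^1$ there were all at least $0.9$, the remaining quarter would feel fields of the wrong sign, so no such state is stable. We do not know whether the factor $L$ is necessary, and we have not optimised the constants.

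Two questions remain open. Theorem 1 starts the network in a retrieval state, and we have not shown that such a state is reached from an arbitrary nearby cue. It also requires every neighbourhood to be appreciably ordered, which excludes the regime of strongly scale-free networks in which only a few hubs remember. That is where assortativity is expected to matter most, and it would be interesting to know how many patterns those hubs can hold.
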